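# Convex quadratic symmetric cone programming in matrix multiplication time by a randomized inexact feasible interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a randomized inexact feasible interior-point method for convex quadratic programming over a symmetric cone of dimension $N$ and rank $n$. For any $\sigma\in(0,\frac14]$, one iteration multiplies the barrier parameter by $\sigma$. In expectation, it solves $O(N)$ systems with a single Newton matrix, to inverse polynomial relative accuracy, and performs $O(\sigma^{-1}N^2\log^5(N/\sigma))$ other operations. Suppose that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations for a fixed $\omega>2$, and that a strictly feasible point with duality measure $\mu^0$ is given in a fixed wide neighborhood of the central path. Then the duality measure is reduced to $\varepsilon$ in $O(1+\log(\mu^0/\varepsilon)/\log N)$ iterations, each of expected cost $O(N^\omega)$ in the real-number model with exact Nesterov–Todd scaling. For dense data, this replaces the bounds $O(\sqrt n\log\frac1\varepsilon)$ and $O(n\log\frac1\varepsilon)$ of Pirhaji, Mansouri and Zangiabadi, while an iteration keeps the order of cost of one direct Newton solve. It also extends the linear programming bound of Jiang, Kyng and Zöcklein to all symmetric cones and to quadratic objectives, with fewer iterations by a factor of order $\log N$.

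**Keywords:** Convex quadratic symmetric cone programming, large-step feasible interior-point method, inexact search directions, randomized algorithm, matrix multiplication time.

**MSC(2010):** Primary: 90C51; Secondary: 90C25, 68W20.

## 1. Introduction

Interior-point methods (IPMs) owe their place in convex optimization largely to their polynomial iteration bounds. Their modern theory began with Karmarkar's algorithm [14] for linear optimization (LO). Nesterov and Todd [17] carried primal-dual methods over to symmetric cones, which cover second order cone optimization and semidefinite optimization (SDO). Euclidean Jordan algebras were brought into the subject by Güler [10], and this approach was developed by Faybusovich [6, 7] and by Schmieta and Alizadeh [21]. For a cone of rank $n$, the standard bounds are $O(\sqrt n\log\frac1\varepsilon)$ iterations for short steps and $O(n\log\frac1\varepsilon)$ for large steps. Ai and Zhang [1] obtained the smaller bound in a wide neighborhood for monotone linear complementarity problems.

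In an inexact feasible IPM, the feasibility equations of the Newton system hold exactly and the complementarity equation has a residual. Gondzio [9] showed that both standard bounds survive for convex quadratic programming. Pirhaji, Mansouri and Zangiabadi [20, Theorems 4.10 and 5.4] obtained them for convex quadratic symmetric cone programming (CQSCP), with a residual proportional to the right-hand side. Inexact feasible short-step methods have since been used in quantum algorithms for SDO [3].

Another line of work counts arithmetic operations. Let $N$ be the dimension of the cone, and let $\omega\in[2,3]$ be any number such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. According to the preprint [18], every $\omega>9/4$ qualifies. With dense direct solves, a short-step method costs $O(\sqrt nN^\omega\log\frac1\varepsilon)$. Cohen, Lee and Song [4] amortized this cost for LO, and Jiang et al. [13] improved their bound. Related results hold for products of low-dimensional convex sets [15] and of second order cones [27]. For SDO with $\Theta(N)$ constraints, Huang et al. [11] reached $N^\omega+N^{9/4}$, up to subpolynomial and accuracy factors. Song and Zhang [22] give faster algorithms for fewer constraints. The bounds in [4, 11, 13, 15, 27] all contain terms that dominate $N^\omega$ when $\omega$ is close to 2.

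The closest work to ours is that of Jiang, Kyng and Zöcklein [12], who recently removed these terms for LO. Their method takes $O(\log(N/\varepsilon))$ iterations. Each one inverts a matrix and then reduces the barrier parameter by a constant factor in $O(N^2\log^4N)$ expected operations, by randomized coordinate mirror descent. This uses the fact that the centering condition acts on each coordinate separately. That property fails in a matrix block, where a change in one entry alters the whole inverse.

In this paper, we treat every symmetric cone and every convex quadratic objective, and we allow any reduction factor $\sigma\le\frac14$. Apart from its Newton systems, which share one matrix, an iteration costs $O(\sigma^{-1}N^2\log^5(N/\sigma))$ expected real-number operations. For fixed $\omega>2$, we can therefore let $1/\sigma$ grow as a power of $N$. From a strictly feasible point in either neighborhood used in [20], with duality measure $\mu^0$, the method then needs
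$$O\Big(1+\frac{\log(\mu^0/\varepsilon)}{\log N}\Big)$$
iterations, each of expected cost $O(N^\omega)$. In particular, reducing the duality gap by any fixed power of $N$ takes a constant number of iterations and $O(N^\omega)$ expected operations in total. For LO, this saves a factor of order $\log N$ over [12]. For SDO, it removes the term $N^{9/4}$ of [11], although this lowers the exponent only if some $\omega<9/4$ is admissible. We claim no gain for sparse problems or for problems with few constraints.

Several ingredients come from earlier work. The scheme of one inversion followed by randomized mirror descent on the centering equation, supported by an $\ell_1$ bound on the next center, is that of [12]. The parametrization $(\exp u,\exp(-u))$ was used by Permenter [19]. The corresponding mirror map is the hyperbolic entropy of [8], and its analysis through the Golden–Thompson inequality follows [26]. Randomly signed Hadamard matrices come from [2].

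Our contribution is a way to make this scheme work without separability. We measure the residual along random directions of small spectral norm, and we weight the simple components of the cone so that one step size suits all of them. We refresh large components less often than small ones. Finally, we require only that an *averaged* residual be small in the spectral norm, which leads to a cost nearly linear in $1/\sigma$.

Section 2 collects facts on Jordan algebras and random matrices. Section 3 describes the problem and the inexact Newton system. Section 4 constructs and analyzes one step. Section 5 gives the full method, with the complexity bounds in Subsection 5.1. Section 6 contains concluding remarks.

## 2. Preliminaries

We refer to [5] for the standard facts in this section. Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of dimension $N\ge2$ and rank $n$, with identity $e$ and cone of squares $\mathcal K$. We write $x\succeq z$ when $x-z\in\mathcal K$. Put $L(x)z=x\circ z$, $Q_x=2L(x)^2-L(x^2)$ and $\langle x,z\rangle=\mathbf{tr}(x\circ z)$. Functions such as $x^{-1}$ and $\exp x$ are defined through the spectral decomposition. As in [20], $\|x\|_2=\max_i|\lambda_i(x)|$ is the **spectral norm**. For $p\in\operatorname{int}\mathcal K$, the map $Q_p$ is an automorphism of $\mathcal K$ with inverse $Q_{p^{-1}}$, and $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$.

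The algebra is a direct sum of simple ideals $\mathcal J_j$, of dimensions $N_j$ and ranks $n_j$. Let $x^{(j)}$ be the component of $x$ in $\mathcal J_j$, and put $d_j=N_j/n_j\in[1,N]$. We shall work with the inner product
$$(x|z):=\sum_jd_j\,\mathbf{tr}\big(x^{(j)}\circ z^{(j)}\big)=\operatorname{Tr}L(x\circ z),\qquad \|x\|:=\sqrt{(x|x)}.\tag{2.1}$$
Here $\operatorname{Tr}$ is the trace of an operator, and the second equality is [5, Proposition III.4.2]. The operators $L(x)$ and $Q_x$ are self-adjoint for (2.1), and $(e|e)=N$. The spectral decomposition and the self-duality of $\mathcal K$ give, for $x\in\mathcal K$ and $z\in\mathcal J$,
$$\sqrt{d_j}\,\|z^{(j)}\|_2\le\|z^{(j)}\|,\qquad |(x|z)|\le(e|x)\|z\|_2,\qquad \|x\|\le(e|x),\qquad d_j\|x^{(j)}\|_2\le(e|x).\tag{2.2}$$
In particular, $\|z\|_2\le\|z\|$.

On the Peirce spaces of a Jordan frame of $z$, the operators $L(z)$ and $L(z^2)$ act as the scalars $(\lambda_a+\lambda_b)/2$ and $(\lambda_a^2+\lambda_b^2)/2$. Hence
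$$\|L(z)\|_{\rm op}=\|z\|_2,\qquad \operatorname{Tr}\big(L(z)^2\big)\le\operatorname{Tr}L(z^2)=\|z\|^2.\tag{2.3}$$

**Lemma 2.1.** (Nesterov–Todd scaling; see Lemma 3.2 in [7]) *Let $x,s\in\operatorname{int}\mathcal K$ and $p=\big(Q_{x^{1/2}}(Q_{x^{1/2}}s)^{-1/2}\big)^{-1/2}$. Then $Q_px=Q_{p^{-1}}s$.*

For $x,s\in\operatorname{int}\mathcal K$, define
$$\lambda(x,s):=\lambda_{\min}(Q_{x^{1/2}}s)=\max\{t:\ s\succeq tx^{-1}\}.$$

**Lemma 2.2.** *The following hold for elements of $\operatorname{int}\mathcal K$.*

(i) *$\lambda(Q_px,Q_{p^{-1}}s)=\lambda(x,s)$. If $a>0$, $x'\succeq ax$ and $s'\succeq as$, then $\lambda(x',s')\ge a^2\lambda(x,s)$.*

(ii) *$(x-z\,|\,x^{-1}-z^{-1})\le0$.*

(iii) *If $\bar X$ is the average of finitely many $X_t$ and $\bar S$ is the average of the $X_t^{-1}$, then $\lambda(\bar X,\bar S)\ge1$.*

*Proof.* The substitution $(x,s)\mapsto(Q_px,Q_{p^{-1}}s)$ preserves the order, the pairing $(x|s)$ and the relation $s=x^{-1}$. This proves the invariance in (i), and it lets us normalize one element to $e$ in each remaining claim.

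In (i), take $x=e$. Then $e\succeq a(x')^{-1}$, so $s'\succeq a\lambda(x,s)e\succeq a^2\lambda(x,s)(x')^{-1}$. In (ii), take $z=e$. The left side becomes $(e|2e-x-x^{-1})\le0$. In (iii), take $\bar X=e$ and average the inequalities $X_t^{-1}\succeq2e-X_t$. □

Our potential function is $\Phi(u):=(e\,|\exp u+\exp(-u))$.

**Lemma 2.3.** *If $\|z\|_2\le1$, then $\Phi(u-z)\le3\Phi(u)$ and*
$$\Phi(u-z)\le\Phi(u)-\big(\exp u-\exp(-u)\,\big|\,z\big)+\big(\exp u+\exp(-u)\,\big|\,z^2\big).$$
*The same holds within each $\mathcal J_j$.*

*Proof.* We use the Golden–Thompson inequality $(e|\exp(u+z))\le(\exp u|\exp z)$; see [23] for its Jordan-algebraic form. It can be reduced to the matrix case as follows. By the Shirshov–Cohn theorem, the subalgebra generated by $e,u,z$ is special, so each of its simple ideals embeds unitally in an algebra of Hermitian matrices. On such an ideal, (2.1) is a positive multiple of the matrix trace form, since associative symmetric forms on a simple algebra are proportional [5, Proposition III.4.1].

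Apply the inequality to $(u,-z)$ and to $(-u,z)$. The two claims follow from $\exp(\pm z)\preceq3e$ and $\exp(\pm z)\preceq e\pm z+z^2$. □

**Lemma 2.4.** (Theorem 1.2 in [25] and Theorem 1.2 in [24]) *All matrices below are symmetric of order $N$, and $a>0$.*

(i) *If the $A_i$ are fixed, $\sum_iA_i^2\preceq I$, and the $\eta_i$ are independent uniform signs, then*
$$\Pr\Big(\Big\|\sum_i\eta_iA_i\Big\|_{\rm op}\ge a\Big)\le2N\exp(-a^2/2).$$

(ii) *Let $(A_t)$ be a finite martingale difference sequence, and let $\mathbb E_t$ denote expectation given the past before $A_t$. If always $\|A_t\|_{\rm op}\le B$ and $\sum_t\mathbb E_tA_t^2\preceq VI$, then*
$$\Pr\Big(\max_t\Big\|\sum_{i<t}A_i\Big\|_{\rm op}\ge a\Big)\le2N\exp\Big(-\frac{a^2/2}{V+Ba/3}\Big).$$

## 3. Interior-point methods for CQSCP

Let $\mathcal A:\mathcal J\to\mathbb R^m$ be linear and surjective, and let $\mathcal H$ be self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. We consider the pair
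$$\text{(CP)}\qquad\min\Big\{\mathcal F(x):=\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\},$$
$$\text{(CD)}\qquad\max\Big\{-\tfrac12\langle x,\mathcal Hx\rangle+b^Ty:\ \mathcal A^Ty+s=\mathcal Hx+c,\ s\in\mathcal K\Big\}.$$
Let $\mathcal F^0$ be the set of triples $(x,y,s)$ that satisfy both linear equations with $x,s\in\operatorname{int}\mathcal K$. At such a point the duality gap is $\langle x,s\rangle$, and the duality measure is $\mu=\langle x,s\rangle/n$.

We are given $(x^0,y^0,s^0)\in\mathcal F^0$, with duality measure $\mu^0$, and $\gamma\in(0,1]$ such that
$$\lambda(x^0,s^0)\ge\gamma\mu^0.\tag{3.1}$$
Every strictly feasible point satisfies (3.1) for some $\gamma$. The neighborhoods $\mathcal N_F(0.1)$ and $\mathcal N_2(0.5)$ of [20] give $\gamma=0.9$ and $\gamma=0.5$.

We first rewrite the problem in the inner product (2.1). Let $D$ multiply the $j$-th component by $d_j$, and replace $s,c,\mathcal H,\mathcal A^T$ by $D^{-1}s,D^{-1}c,D^{-1}\mathcal H,D^{-1}\mathcal A^T$. **From now on these symbols denote the new objects**, except that (3.1) always refers to the original data. Then $\mathcal H$ is self-adjoint and positive semidefinite for (2.1), and $\mathcal A^T$ is the adjoint of $\mathcal A$. The duality gap is unchanged and equals $(x|s)=n\mu$. Put
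$$\tau_0:=n\mu^0/N,\qquad z^0:=\tau_0(x^0)^{-1}.$$
Since $d_j\le N$, condition (3.1) yields
$$(x^0|s^0)=(x^0|z^0)=N\tau_0,\qquad s^0\succeq\frac\gamma n\,z^0.\tag{3.2}$$

For a barrier parameter $\tau>0$, we use the wide neighborhood and the proximity measure
$$\mathcal N(\tau):=\Big\{(x,y,s)\in\mathcal F^0:\ \lambda(x,s)\ge\frac\tau2,\ (x|s)\le2N\tau\Big\},\qquad \chi(x,s;\tau):=\frac{(x|s)+N\tau}{N\sqrt{\tau\lambda(x,s)}}.$$

Given $(x,y,s)\in\mathcal F^0$ and $\tau$, take $p$ from Lemma 2.1 and set
$$v:=\frac{Q_px}{\sqrt\tau}=\frac{Q_{p^{-1}}s}{\sqrt\tau},\qquad\underline{\mathcal A}:=\mathcal AQ_{p^{-1}},\qquad\bar{\mathcal H}:=Q_{p^{-1}}\mathcal HQ_{p^{-1}}.$$
A **$\delta$-inexact direction** for a right-hand side $\xi\in\mathcal J$ is any solution of
$$\begin{aligned}\underline{\mathcal A}\,\overline{\Delta x}&=0,\\ -\bar{\mathcal H}\,\overline{\Delta x}+\underline{\mathcal A}^T\Delta y+\underline{\Delta s}&=0,\\ \overline{\Delta x}+\underline{\Delta s}&=\xi+r,\qquad\|r\|\le\delta\|\xi\|.\end{aligned}\tag{3.3}$$
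The residual $r$ is otherwise arbitrary. After multiplying the last equation by $L(v)$, we recover the Newton matrix of [20, (3.7)]. A step of length $\alpha$ leads to
$$(x,y,s)+\alpha\sqrt\tau\,\big(Q_{p^{-1}}\overline{\Delta x},\ \Delta y,\ Q_p\underline{\Delta s}\big),\tag{3.4}$$
which satisfies the linear equations of (CP) and (CD).

Let $\Pi$ be the orthogonal projection onto $\ker\underline{\mathcal A}$, and put $P:=(I+\Pi\bar{\mathcal H}\Pi)^{-1}\Pi$. Then $P$ is self-adjoint and $0\preceq P\preceq I$. Applying $\Pi$ to the second equation of (3.3) gives
$$\overline{\Delta x}=P(\xi+r),\qquad\underline{\Delta s}=(I-P)(\xi+r).$$
Thus the scaled pairs that satisfy the linear constraints, for some $y$, form the affine space
$$\mathcal L:=\{(v+P\xi,\ v+(I-P)\xi):\ \xi\in\mathcal J\}.$$
Since $P(I-P)\succeq0$, we have
$$(x'-x''\,|\,s'-s'')\ge0\qquad\text{for }(x',s'),(x'',s'')\in\mathcal L,\tag{3.5}$$
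and the scaled gap $G(\xi):=(v+P\xi\,|\,v+(I-P)\xi)$ is a convex function of $\xi$.

We count real arithmetic operations, comparisons and random bits. The algebra is given as a direct sum of the standard simple algebras, and $\mathcal A,\mathcal H$ are given as matrices. By the classical formulas, a product in $\mathcal J_j$ costs $O(d_jN_j)$ and the matrix of $Q_p$ costs $O(N^2)$. As usual for the Nesterov–Todd scaling, a spectral decomposition in $\mathcal J$ is treated as exact and charged $O(\sum_jn_jN_j)=O(N^{3/2})$. Our method uses an expected $O(1)$ such decompositions per iteration.

## 4. Convergence analysis of the inexact step

Throughout this section, we fix $(x,y,s)\in\mathcal F^0$, $\tau>0$ and an integer $R\ge2$ with $\chi(x,s;\tau)\le R$. Our aim is to find a right-hand side for which one inexact step reaches $\mathcal N(\tau)$.

By Lemma 2.2(i), $\lambda(x,s)=\tau\lambda_{\min}(v)^2$. So the hypothesis reads
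$$\|v\|^2+N\le RN\lambda_{\min}(v).\tag{4.1}$$
As $\lambda_{\min}(v)\le\|v\|/\sqrt N$, it implies $\|v\|\le R\sqrt N$. It also implies $\lambda_{\min}(v)\ge1/R$.

**Lemma 4.1.** *There is a pair $(x^*,s^*)\in\mathcal L$ with $x^*\in\operatorname{int}\mathcal K$ and $s^*=(x^*)^{-1}$. It satisfies $(e|x^*+s^*)\le RN$.*

*Proof.* For primal feasible $x'$, convexity gives $\mathcal F(x')\ge\mathcal F(x)+(s|x'-x)$. Since $s\in\operatorname{int}\mathcal K$, the function $\mathcal F(x')-\tau(e|\log x')$ has compact sublevel sets in $\{x'\in\operatorname{int}\mathcal K:\mathcal Ax'=b\}$. At its minimizer, $\mathcal Hx'+c-\tau(x')^{-1}$ lies in the range of $\mathcal A^T$. Scaling the pair $(x',\tau(x')^{-1})$ gives $(x^*,s^*)$.

By (3.5), applied to $(x^*,s^*)$ and $(v,v)$,
$$\lambda_{\min}(v)\,(e|x^*+s^*)\le(v|x^*+s^*)\le\|v\|^2+N.$$
Now use (4.1). □

The pair $(x^*,s^*)$ appears only in the analysis. Put $Z^*=x^*-s^*$. With each $u\in\mathcal J$ we associate
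$$\begin{gathered}X=\exp u,\qquad S=\exp(-u),\qquad W=X+S,\qquad Z=X-S,\\ \xi=W-2v,\qquad\rho=X-v-P\xi,\qquad E=(\rho|Z-Z^*)-\|\rho\|^2.\end{gathered}\tag{4.2}$$
The pair $(X,S)$ is exactly centered, and $\rho$ measures its infeasibility.

**Lemma 4.2.** *For every $u\in\mathcal J$,*
$$v+P\xi=X-\rho,\qquad v+(I-P)\xi=S+\rho,\tag{4.3}$$
$$\rho=(I-P)(X-x^*)-P(S-s^*),\tag{4.4}$$
$$E\ge0,\qquad G(\xi)=N+E+(\rho|Z^*).\tag{4.5}$$

*Proof.* The identities (4.3) follow from the definitions. Since $(x^*,s^*)\in\mathcal L$, we have $x^*-v-P(x^*+s^*-2v)=0$. Subtracting this from the definition of $\rho$ gives (4.4).

By (4.3), the pair $(X-\rho,S+\rho)$ lies in $\mathcal L$. Hence (3.5) and Lemma 2.2(ii) give
$$0\le(X-\rho-x^*\,|\,S+\rho-s^*)=(X-x^*|S-s^*)+E\le E.$$
Finally, $G(\xi)=(X-\rho|S+\rho)=N+(\rho|Z)-\|\rho\|^2$. □

Evaluating $\rho$ takes a matrix-vector product. In contrast, once $Pg$ is known, the scalar
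$$(g|\rho)=(g|X-v)-(Pg|\xi)$$
costs only $O(N)$. We therefore prepare a family of test directions $g$ in advance.

Let $\phi_1,\dots,\phi_N$ be an orthonormal basis for (2.1), obtained by rescaling the standard coordinates. Let $N'\in[N,2N)$ be a power of two, and let $(B_{ki})$ be the Sylvester–Hadamard matrix of order $N'$. For independent uniform signs $\eta_i$, put
$$g_k:=\sum_{i=1}^NB_{ki}\eta_i\phi_i,\qquad k=1,\dots,N'.\tag{4.6}$$
The Hadamard matrix has entries $\pm1$ and orthogonal columns, so
$$\|g_k\|^2=N,\qquad\frac1{N'}\sum_k(g_k|z)g_k=z,\qquad\frac1{N'}\sum_k(g_k|z)^2=\|z\|^2.\tag{4.7}$$

**Lemma 4.3.** *For any $\ell>0$, with probability at least $1-8N^2\exp(-\ell/2)$,*
$$\|g_k\|_2\le\sqrt\ell\quad\text{and}\quad\|Pg_k\|_2\le\sqrt\ell\qquad\text{for all }k.\tag{4.8}$$

*Proof.* Let $C$ be $I$ or $P$. For $z\in\mathcal J$, commutativity and (2.3) give
$$\sum_i\big(z\,\big|\,L(C\phi_i)^2z\big)=\sum_i\|L(z)C\phi_i\|^2\le\operatorname{Tr}\big(L(z)^2\big)\le\|z\|^2.$$
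Thus Lemma 2.4(i) applies to $L(Cg_k)=\sum_i\eta_iB_{ki}L(C\phi_i)$, whose operator norm is $\|Cg_k\|_2$. Take a union bound over the $2N'\le4N$ pairs $(C,k)$. □

### 4.1. Values for the parameters

We set
$$\begin{gathered}\ell=32+4\lceil\log_2(NR)\rceil,\qquad M=64RN\ell,\qquad h=\frac1{24\ell^2M},\qquad T=\frac M{Nh},\\ \delta=\frac1{4\ell^2M^2},\qquad\nu=\frac N{\ell^2M},\qquad\alpha=1-\frac N{32(\|v\|^2+N)}.\end{gathered}\tag{4.9}$$
Then $T=24\cdot64^2R^2N\ell^4$ is an integer, and
$$\ell\ge32,\qquad\log M+2\le\ell,\qquad8N^2\exp(-\ell/2)\le\tfrac18.\tag{4.10}$$
Here $\log$ is the natural logarithm. The middle inequality holds because $\log(NR)$ and $\log\ell$ are each at most $\ell/4$. Let $\operatorname{ex}$ denote the Taylor polynomial of $\exp$ at $0$ of degree $8\ell$.

**Procedure 1** (one inexact step towards $\tau$).

1. Compute the scaling and $v$, and draw the vectors (4.6). For each $k$, compute a $\delta$-inexact direction for $g_k$, and call its primal part $q_k$.
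2. Set $\tilde u_0=0$. For $t=0,\dots,T-1$, do the following.
   - For each $j$, set $u_t^{(j)}=\tilde u_t^{(j)}$ if $\lfloor d_j\rfloor$ divides $t$, and $u_t^{(j)}=u_{t-1}^{(j)}$ otherwise.
   - Set $\hat X_t=\operatorname{ex}(u_t)$ and $\hat\xi_t=\operatorname{ex}(u_t)+\operatorname{ex}(-u_t)-2v$, recomputing only the refreshed components.
   - Draw $k_t$ independently and uniformly from $\{1,\dots,N'\}$, and set
$$a_t=(g_{k_t}|\hat X_t-v)-(q_{k_t}|\hat\xi_t),\qquad\tilde u_{t+1}=\tilde u_t-ha_tg_{k_t}.$$
3. Compute a $\delta$-inexact direction for $\frac1T\sum_{t<T}\hat\xi_t$, and return the point (3.4).

**Lemma 4.4.** *Procedure 1 solves at most $2N$ systems (3.3), all with the same matrix, and performs $O(R^2N^2\ell^5)$ other operations. These systems can be formed and solved exactly in $O(N^\omega)$ operations in total.*

*Proof.* There are $N'+1\le2N$ systems. Apart from the polynomials, each of the $T$ passes costs $O(N)$. Component $j$ is refreshed $O(T/d_j)$ times, and each refresh takes $O(\ell)$ products of cost $O(d_jN_j)$. Summing over $j$ gives $O(TN\ell)=O(R^2N^2\ell^5)$. This also covers the scaling and (4.6).

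To solve the systems directly, we invert the positive definite matrices $I+\bar{\mathcal H}$ and $\underline{\mathcal A}(I+\bar{\mathcal H})^{-1}\underline{\mathcal A}^T$ by recursive block elimination, at cost $O(N^\omega)$. The right-hand sides of step 1 are all known at once, so they require $O(1)$ matrix products. The last system costs $O(N^2)$. □

A solver with a fixed relative residual $\delta_0<1$, as in [9, 20], can also be used. Calling it on the negative of the current residual and adding the directions gives relative residual at most $\delta_0^k$ after $k$ calls. The eigenvalues of $v$ lie in $[1/R,R\sqrt N]$, so the residual norms of [20] differ from ours by factors polynomial in $NR$. Hence $O(\ell)$ calls per right-hand side achieve the tolerance in (4.9).

### 4.2. Bound on the averaged residual

In this subsection, we fix signs for which (4.8) holds, and we fix the vectors $q_k$. Probabilities refer to the indices $k_t$, and $\mathbb E_t$ is expectation given $k_0,\dots,k_{t-1}$. Let $X_t,S_t,W_t,Z_t,\xi_t,\rho_t,E_t$ be the exact quantities (4.2) at $u_t$.

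We split the update as
$$\tilde u_{t+1}=\tilde u_t-(h\rho_t+\zeta_t+f_t),\tag{4.11}$$
where the sampling error $\zeta_t$ and the computational error $f_t$ are
$$\zeta_t=h\big[(g_{k_t}|\rho_t)g_{k_t}-\rho_t\big],\qquad f_t=h\big[a_t-(g_{k_t}|\rho_t)\big]g_{k_t}.$$
By (4.7), $\mathbb E_t\zeta_t=0$. Put $m_t=\sum_{i<t}\zeta_i$.

Let $\hat t$ be the first $t<T$ at which one of the conditions
$$\Phi(u_t)\le M,\qquad h\sum_{i<t}\|\rho_i\|^2\le\frac M2,\qquad\|m_t\|_2\le\frac14\tag{4.12}$$
fails, and let $\hat t=T$ if there is no such $t$. Then $\hat t\ge1$, and the event $\{t<\hat t\}$ is determined by $k_0,\dots,k_{t-1}$.

**Lemma 4.5.** *For $t<\hat t$,*
$$\|u_t\|_2\le\log M,\qquad\|\rho_t\|\le2M,\qquad\|\zeta_t\|_2\le\frac1{4\ell},\qquad\|\hat\xi_t-\xi_t\|\le\frac\nu2,\qquad\|\hat\xi_t\|\le2M.$$
*Moreover,*
$$h\sum_{t<\hat t}\|\rho_t\|^2\le M,\qquad\sum_{t<\hat t}\|f_t\|_2\le\frac1{4\ell}.\tag{4.13}$$

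*Proof.* The first bound follows from $\exp\|u_t\|_2\le\Phi(u_t)\le M$. By (4.4), (2.2), (4.8) and Lemma 4.1,
$$\|\rho_t\|\le M+RN\le2M,\qquad|(g_k|\rho_t)|\le2\sqrt\ell\,(M+RN)\le3\sqrt\ell\,M.$$
Hence every $(g_k|\rho_t)g_k$ has spectral norm at most $3\ell M$, and so does their average $\rho_t$. This gives $\|\zeta_t\|_2\le6h\ell M=1/(4\ell)$. By (4.12) at $\hat t-1$, the first sum in (4.13) is at most $M/2+4hM^2\le M$.

On $[-\ell,\ell]$, the error of $\operatorname{ex}$ is at most $\exp(\ell)\,\ell^{8\ell+1}/(8\ell+1)!\le\exp(-7\ell)$. Therefore
$$\|\hat X_t-X_t\|\le\sqrt N\exp(-7\ell),\qquad\|\hat\xi_t-\xi_t\|\le2\sqrt N\exp(-7\ell).$$
By (4.10), $3N\exp(-7\ell)\le\nu/2$. In particular, $\|\hat\xi_t-\xi_t\|\le\nu/2$ and $\|\hat\xi_t\|\le M+2R\sqrt N+\nu/2\le2M$.

Finally, $\|q_k-Pg_k\|\le\delta\sqrt N$. With $k=k_t$, we obtain
$$\begin{aligned}|a_t-(g_k|\rho_t)|&\le|(g_k|\hat X_t-X_t)|+|(Pg_k|\hat\xi_t-\xi_t)|+|(q_k-Pg_k|\hat\xi_t)|\\&\le3N\exp(-7\ell)+2\delta\sqrt NM\le\nu.\end{aligned}$$
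So the second sum in (4.13) is at most $Th\nu\sqrt\ell=\ell^{-3/2}\le1/(4\ell)$. □

For each $j$, cut $\{0,\dots,\hat t-1\}$ into consecutive intervals that begin at the multiples of $\lfloor d_j\rfloor$. We call these the *windows* of component $j$. A window $\mathcal I$ has at most $d_j$ elements, and $u_t^{(j)}$ is constant on it. Let $W_{\mathcal I}$ be the common value of $W_t^{(j)}$ on $\mathcal I$, and put
$$\rho_{\mathcal I}=h\sum_{t\in\mathcal I}\rho_t^{(j)},\qquad\zeta_{\mathcal I}=\sum_{t\in\mathcal I}\zeta_t^{(j)},\qquad f_{\mathcal I}=\sum_{t\in\mathcal I}f_t^{(j)},\qquad z_{\mathcal I}=\rho_{\mathcal I}+\zeta_{\mathcal I}+f_{\mathcal I}.$$

**Lemma 4.6.** *Every window satisfies $\|z_{\mathcal I}\|_2\le1$, and*
$$\Big\|h\sum_{t<\hat t}\rho_t\Big\|_2\le\ell.\tag{4.14}$$
*If $\hat t<T$, then also $\|u_{\hat t}-\tilde u_{\hat t}\|_2\le1$.*

*Proof.* By (2.2), the Cauchy–Schwarz inequality, $|\mathcal I|\le d_j$ and (4.13),
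$$\|\rho_{\mathcal I}\|_2\le\frac h{\sqrt{d_j}}\sum_{t\in\mathcal I}\|\rho_t\|\le h\Big(\sum_{t\in\mathcal I}\|\rho_t\|^2\Big)^{1/2}\le\sqrt{hM}\le\frac1{4\ell}.$$
We have $\|m_t\|_2\le\frac14$ for $t<\hat t$, and $\|m_{\hat t}\|_2\le\frac14+\frac1{4\ell}$. Thus $\|\zeta_{\mathcal I}\|_2\le\frac12+\frac1{4\ell}$. Together with (4.13), this gives $\|z_{\mathcal I}\|_2\le\frac12+\frac3{4\ell}\le1$.

If $\mathcal I$ is the last window of component $j$, then $\tilde u_{\hat t}^{(j)}=u_{\hat t-1}^{(j)}-z_{\mathcal I}$. Hence $\|\tilde u_{\hat t}\|_2\le\log M+1$. Summing (4.11), we find
$$\Big\|h\sum_{t<\hat t}\rho_t\Big\|_2\le\|\tilde u_{\hat t}\|_2+\|m_{\hat t}\|_2+\frac1{4\ell}\le\log M+2\le\ell.$$
The last claim holds because $u_{\hat t}^{(j)}$ is either $\tilde u_{\hat t}^{(j)}$ or $u_{\hat t-1}^{(j)}$. □

The next lemma is the main estimate.

**Lemma 4.7.** *The nonnegative random variable*
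$$Y:=\Phi(\tilde u_{\hat t})+h\sum_{t<\hat t}\big(\|\rho_t\|^2+E_t\big)$$
*satisfies $\mathbb EY\le M/32$.*

*Proof.* Apply Lemma 2.3 in $\mathcal J_j$ to each window, and sum over all windows of all components. The potentials telescope, and $Z_t^{(j)}$ is constant on each window. Therefore
$$\Phi(\tilde u_{\hat t})\le2N-\sum_{t<\hat t}(Z_t\,|\,h\rho_t+\zeta_t+f_t)+\sum_{j,\mathcal I}(W_{\mathcal I}|z_{\mathcal I}^2).$$

By definition, $(Z_t|\rho_t)=\|\rho_t\|^2+E_t+(Z^*|\rho_t)$. Lemma 4.1 and (4.14) give $|(Z^*|h\sum_{t<\hat t}\rho_t)|\le RN\ell$. By (2.2) and (4.13), $\sum_{t<\hat t}|(Z_t|f_t)|\le M/(4\ell)$. Since $z\mapsto(W_{\mathcal I}|z^2)$ is a positive semidefinite quadratic form, we conclude that
$$Y\le2N+RN\ell+\frac M{4\ell}-\sum_{t<\hat t}(Z_t|\zeta_t)+3\sum_{j,\mathcal I}\big(W_{\mathcal I}\,\big|\,\rho_{\mathcal I}^2+f_{\mathcal I}^2+\zeta_{\mathcal I}^2\big).\tag{4.15}$$
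The sum $\sum_{t<\hat t}(Z_t|\zeta_t)$ is a stopped martingale and has mean zero. It remains to bound the three quadratic terms.

For the first, (2.2) gives $|\mathcal I|\,\|W_{\mathcal I}\|_2\le d_j\|W_{\mathcal I}\|_2\le M$. Hence
$$\sum_{j,\mathcal I}(W_{\mathcal I}|\rho_{\mathcal I}^2)\le\sum_{j,\mathcal I}\|W_{\mathcal I}\|_2\,h^2|\mathcal I|\sum_{t\in\mathcal I}\|\rho_t^{(j)}\|^2\le h^2M\sum_{t<\hat t}\|\rho_t\|^2\le\frac M{24\ell^2}.$$

For the second, $\|f_{\mathcal I}\|_2^2\le\frac1{4\ell}\sum_{t\in\mathcal I}\|f_t\|_2$. Hence
$$\sum_{j,\mathcal I}(W_{\mathcal I}|f_{\mathcal I}^2)\le\sum_{j,\mathcal I}(e|W_{\mathcal I})\|f_{\mathcal I}\|_2^2\le\frac1{4\ell}\sum_{t<\hat t}\Phi(u_t)\|f_t\|_2\le\frac M{16\ell^2}.$$

For the third, write $\zeta_{\mathcal I}$ as the sum of the martingale differences $\mathbf 1_{\{t<\hat t\}}\zeta_t^{(j)}$ over the corresponding deterministic interval between refreshes. The element $W_{\mathcal I}$ is known at the start of that interval, so the cross terms have mean zero. For $t<\hat t$, bounding the variance by the second moment and using (4.7) and (4.8), we get
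$$\mathbb E_t(W_t|\zeta_t^2)\le h^2\,\mathbb E_t\big[(g_{k_t}|\rho_t)^2(W_t|g_{k_t}^2)\big]\le h^2\ell M\|\rho_t\|^2.$$
Consequently,
$$\mathbb E\sum_{j,\mathcal I}(W_{\mathcal I}|\zeta_{\mathcal I}^2)=\mathbb E\sum_{t<\hat t}(W_t|\zeta_t^2)\le h\ell M^2=\frac M{24\ell}.$$

We insert these bounds in (4.15) and use $RN\ell=M/64$, $2N\le M/(64\ell)$ and $\ell\ge32$:
$$\frac{\mathbb EY}M\le\frac1{64}+\frac1\ell\Big(\frac1{64}+\frac14+\frac18\Big)+\frac1{\ell^2}\Big(\frac18+\frac3{16}\Big)\le\frac1{64}+\frac1{2\ell}\le\frac1{32}.\qquad\square$$

Let $\bar X,\bar S,\bar\xi,\bar\rho,\bar E$ denote the averages of the corresponding quantities over $t=0,\dots,T-1$.

**Corollary 4.8.** *With probability at least $3/4$,*
$$\hat t=T,\qquad\|\bar\rho\|_2\le\frac1{64R},\qquad\bar E\le\frac N4.\tag{4.16}$$

*Proof.* By Markov's inequality, $\Pr(Y>M/4)\le1/8$.

The martingale differences $A_t=\mathbf 1_{\{t<\hat t\}}L(\zeta_t)$ have operator norm at most $1/(4\ell)$. By (2.3), (4.7), (4.8) and (4.13),
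$$\sum_t\mathbb E_tA_t^2\preceq h^2\ell\sum_{t<\hat t}\|\rho_t\|^2I\preceq\frac1{24\ell}I.$$
Lemma 2.4(ii) with $a=\frac14$ now gives $\Pr(\|m_{\hat t}\|_2\ge\frac14)\le2N\exp(-\ell/2)\le1/8$.

Suppose that neither of these two events occurs. If $\hat t<T$, then Lemmas 2.3 and 4.6 give $\Phi(u_{\hat t})\le3Y\le M$. The other two conditions of (4.12) also hold at $\hat t$, which contradicts the definition of $\hat t$. Thus $\hat t=T$. Since $hT=M/N=64R\ell$, the remaining claims follow from (4.14) and $hT\bar E\le Y\le M/4$. □

### 4.3. The new iterate

**Theorem 4.9.** *Let $(x,y,s)\in\mathcal F^0$ and $\tau>0$ satisfy $\chi(x,s;\tau)\le R$, where $R\ge2$ is an integer. For any residuals allowed by (3.3) and (4.9), Procedure 1 returns a point of $\mathcal N(\tau)$ with probability at least $1/2$.*

*Proof.* By Lemma 4.3, (4.10) and Corollary 4.8, both (4.8) and (4.16) hold with probability at least $\frac78\cdot\frac34>\frac12$. Assume that they do.

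By Lemma 4.5, the final direction is the exact direction for a right-hand side $\bar\xi+r'$ with $\|r'\|\le\nu/2+2\delta M\le\nu$. Averaging (4.3) gives
$$v+\overline{\Delta x}=\bar X-\bar\rho+Pr',\qquad v+\underline{\Delta s}=\bar S+\bar\rho+(I-P)r'.\tag{4.17}$$
Since $\nu\le1/(64R)$, these elements differ from $\bar X$ and $\bar S$ by at most $1/(32R)$ in the spectral norm. On the other hand, (4.1) and (4.9) give $(1-\alpha)v\succeq e/(32R)$. Hence
$$v+\alpha\overline{\Delta x}=(1-\alpha)v+\alpha(v+\overline{\Delta x})\succeq\alpha\bar X,$$
and likewise $v+\alpha\underline{\Delta s}\succeq\alpha\bar S$. The returned point $(x^+,y^+,s^+)$ therefore lies in $\mathcal F^0$. As $\alpha\ge31/32$, Lemma 2.2(i) and (iii) give $\lambda(x^+,s^+)\ge\alpha^2\tau\ge\tau/2$.

We turn to the gap. The convexity of $G$, (4.5), Lemma 4.1 and (4.16) yield
$$G(\bar\xi)\le N+\bar E+(\bar\rho|Z^*)\le N+\frac N4+\frac N{64}.$$
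By (4.17) and Lemma 4.5,
$$G(\bar\xi+r')-G(\bar\xi)\le\nu\big(\|\bar X\|+\|\bar S\|+2\|\bar\rho\|+\nu\big)\le6M\nu\le\frac N{64}.$$
Using convexity once more, with $G(0)=\|v\|^2$, we obtain
$$\frac{(x^+|s^+)}\tau=G\big(\alpha(\bar\xi+r')\big)\le(1-\alpha)\|v\|^2+\alpha\,G(\bar\xi+r')\le\frac N{32}+\frac{41N}{32}\le2N.\qquad\square$$

## 5. Analysis of the inexact large-step method

Membership in $\mathcal N(\tau)$ can be tested with two spectral decompositions. An **iteration with target $\tau$** runs Procedure 1 from the current point, with fresh randomness each time, until its output passes this test. All runs share one Newton matrix. When $\chi(x,s;\tau)\le R$, Theorem 4.9 shows that the expected number of runs is at most two.

The starting point may be poorly centered, either because $\gamma$ is small or because the weights $d_j$ differ. We therefore begin with an auxiliary path, in the spirit of [16]. For $\theta\in[0,1]$, let $\mathcal F^0_\theta$ and $\mathcal N_\theta(\tau)$ be the sets $\mathcal F^0$ and $\mathcal N(\tau)$ for the problem with cost $c+\theta z^0$. Section 4 applies to each of these problems.

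**Algorithm 2.** The input consists of the starting point, $\gamma$, $\varepsilon$ and a parameter $\sigma\in(0,\frac14]$.

1. Set $R=\lceil5/\sqrt\sigma\rceil$, $\tau=\tau_0$, $\theta=1$ and $(x,y,s)=(x^0,y^0,s^0+z^0)$.
2. While $\theta>0$, do the following.
   - Replace $(x,y,s)$ by $\sqrt\sigma\,(x,y,s)+(1-\sqrt\sigma)(x^0,y^0,s^0)$.
   - If $\theta>\gamma/n$, replace $\theta$ by $\sqrt\sigma\,\theta$. Otherwise, replace $s$ by $s-\sqrt\sigma\,\theta z^0$ and then set $\theta=0$.
   - Perform an iteration with target $\tau_0$ for the cost $c+\theta z^0$.
3. While $2N\tau>n\varepsilon$, replace $\tau$ by $\sigma\tau$ and perform an iteration with target $\tau$.

**Lemma 5.1.** *Every iteration of Algorithm 2 starts at a point of $\mathcal F^0_\theta$ with $\chi(x,s;\tau)\le R$, for the current values of $\theta$ and $\tau$.*

*Proof.* By (3.2), the point in step 1 lies in $\mathcal N_1(\tau_0)$. Inductively, a pass of step 2 begins at some $(x,y,s)\in\mathcal N_\theta(\tau_0)$. The point $(x^0,y^0,s^0+\theta z^0)$ also lies in $\mathcal F^0_\theta$, so (3.5) gives
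$$(x|s^0)+(x^0|s)\le(x|s^0+\theta z^0)+(x^0|s)\le(x|s)+(x^0|s^0+\theta z^0)\le4N\tau_0.$$
Put $a=\sqrt\sigma\le\frac12$. The convex combination $(x',y',s')$ formed in step 2 lies in $\mathcal F^0_{a\theta}$. It satisfies $x'\succeq ax$, $s'\succeq as$ and
$$(x'|s')\le\big(2a^2+4a(1-a)+(1-a)^2\big)N\tau_0\le2N\tau_0.$$

If $\theta\le\gamma/n$, then $\theta z^0\preceq s^0$ by (3.2), and so
$$s'-a\theta z^0\succeq as+(1-2a)s^0\succeq as.$$
The subtraction does not increase the gap, and it makes the point feasible for the original problem.

In both cases, Lemma 2.2(i) shows that the iteration starts with $\lambda\ge\sigma\tau_0/2$ and with gap at most $2N\tau_0$. Hence $\chi\le3\sqrt2/\sqrt\sigma\le R$.

A pass of step 3 begins at a point of $\mathcal N(\tau)$ and has target $\sigma\tau$. Therefore
$$\chi(x,s;\sigma\tau)\le\frac{(2+\sigma)N\tau}{N\sqrt{\sigma\tau\cdot\tau/2}}\le\frac{3\sqrt2}{\sqrt\sigma}\le R.\qquad\square$$

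### 5.1. Complexity bound

Both theorems below use the setting and the operation count of Section 3.

**Theorem 5.2.** *Let the strictly feasible starting point satisfy (3.1), let $0<\varepsilon\le\mu^0$, and let $\sigma\in(0,\frac14]$. Suppose that the Newton systems are solved with arbitrary residuals within the tolerance $\delta$ of (4.9). Then, with probability one, Algorithm 2 returns a strictly feasible point of (CP) and (CD) with $\mu\le\varepsilon$ after at most*
$$K=3+\frac{\log\big(2n^2\mu^0/(\gamma^2\varepsilon)\big)}{\log(1/\sigma)}$$
*iterations. Each iteration uses one Newton matrix. In expectation, it uses $O(N)$ right-hand sides and $O(\sigma^{-1}N^2\log^5(N/\sigma))$ other operations. With direct solves, the expected total cost is*
$$O\Big(K\big(N^\omega+\sigma^{-1}N^2\log^5(N/\sigma)\big)\Big).$$

*Proof.* By Lemma 5.1, Theorem 4.9 applies to every iteration. Step 2 makes at most $\lceil2\log(n/\gamma)/\log(1/\sigma)\rceil+1$ passes. Since $N\tau_0=n\mu^0$, step 3 makes at most $\lceil\log(2\mu^0/\varepsilon)/\log(1/\sigma)\rceil$ passes. The sum of these two numbers is at most $K$.

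The final point lies in $\mathcal N(\tau)$ with $2N\tau\le n\varepsilon$, so $\mu=(x|s)/n\le\varepsilon$. The cost follows from Lemma 4.4, because $R^2=O(1/\sigma)$, $\ell=O(\log(N/\sigma))$, and each iteration takes at most two runs in conditional expectation. □

With $\sigma=\frac14$, the expected cost is $O\big((N^\omega+N^2\log^5N)\log\frac{2n\mu^0}{\gamma\varepsilon}\big)$ for every admissible $\omega\ge2$. When $\omega>2$, a much smaller $\sigma$ can be used at the same order of cost per iteration.

**Theorem 5.3.** *Fix $\omega\in(2,3]$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations. Let the strictly feasible starting point satisfy (3.1), and let $0<\varepsilon\le\mu^0$. Then Algorithm 2 with $\sigma=\frac14N^{-(\omega-2)/2}$ returns, with probability one, a strictly feasible point with $\mu\le\varepsilon$ in*
$$O\Big(1+\frac{\log(\mu^0/(\gamma\varepsilon))}{\log N}\Big)$$
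*iterations. With direct solves, each iteration has expected cost $O(N^\omega)$. The constants depend only on $\omega$ and on the multiplication algorithm.*

*Proof.* We have $\log(1/\sigma)\ge\frac{\omega-2}2\log N$ and $n\le N$, which gives the bound on $K$. Moreover,
$$\sigma^{-1}N^2\log^5(N/\sigma)=O(N^{1+\omega/2}\log^5N)=O(N^\omega).\qquad\square$$

Under the hypotheses of either Theorem 4.10 or Theorem 5.4 of [20], we have $\gamma\ge\frac12$ and $\mu^0\le\varepsilon^{-k}$ for a constant $k$. The iteration bound of Theorem 5.3 is then $O\big(1+\log\frac1\varepsilon/\log N\big)$.

## 6. Conclusions and remarks

We have shown that one inexact Newton step, with a suitably computed right-hand side, can reduce the barrier parameter of a CQSCP by any prescribed factor $\sigma\le\frac14$. For fixed $\omega>2$, the reduction can be by a power of $N$ while the expected cost of the step remains $O(N^\omega)$. From a strictly feasible point in a fixed wide neighborhood, inverse polynomial relative accuracy therefore costs a constant number of matrix multiplications in expectation, for every symmetric cone.

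These are real-number bounds, and we do not analyze bit complexity. The method uses $O(N)$ right-hand sides per iteration, so it is suited to dense problems, where these cost no more in order than one direct solve. Its tolerance $\delta$ is inverse polynomial, and a fixed-accuracy solver needs logarithmically many refinements to meet it. Its iterates lie in a one-sided neighborhood of a weighted central path, not necessarily in the neighborhoods of [20]. The constants in (4.9) are large, and we report no numerical experiments. We do not know whether the same bounds can be attained deterministically.
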